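\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb, amsmath, amsfonts}
\usepackage{enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title[Monotone convergence of normal extremes]{\bf Normal extremes approach the Gumbel law monotonically}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X_{(n)}$ be the maximum of $n$ independent standard normal variables. We ask whether each additional observation brings $X_{(n)}$ closer to the Gumbel law $\Lambda$.

Center $X_{(n)}$ at its mode, and scale it so that its log-density has second derivative $-1$ there. We prove that the Kolmogorov, Wasserstein and total variation distances to $\Lambda$, the Kullback-Leibler divergence and the Fisher information are then strictly decreasing for all $n\ge1$, and we find their exact rates. Moreover, each of these laws is the image of the preceding one under a Markov kernel that preserves $\Lambda$, so every Csisz\'ar divergence is nonincreasing. We also prove that the distance obtained with the best norming constants is nonincreasing in $n$, for every Csisz\'ar divergence and for the Kolmogorov and Wasserstein distances.
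\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60G70, 60E15, 94A17.

\section{Introduction}

Write $X_{(n)}$ for the largest of $n$ independent variables with standard normal density $\phi$ and distribution function $\Phi$. Since Fisher and Tippett \cite{FT} it has been known that, for suitable constants, $a_n(X_{(n)}-b_n)$ tends in law to $\Lambda(y)=\exp(-e^{-y})$. Hall \cite{Hall} showed that the best possible order of the uniform error is $1/\log n$, and Gasull, Jolis and Utzet \cite{GJU} improved his upper bound by changing the constants. Lei, Ma and Tian \cite{LMT} computed the asymptotic error in five distances and studied its dependence on $a_n$ and $b_n$.

These results do not compare the error at $n+1$ with the error at $n$. For sums, that comparison is the theorem of Artstein, Ball, Barthe and Naor \cite{ABBN}: relative entropy and Fisher information are monotone along the central limit theorem. Yu \cite{Yu} proved a Poisson counterpart. For maxima, Johnson \cite{Johnson} gave conditions for convergence to $\Lambda$ in relative entropy. The closest result we know is due to Ravi and Saeb \cite{RS}, who found that the Shannon entropy of normalized maxima increases in some cases. This does not by itself make a distance monotone, since the relative entropy of $Y$ with respect to $\Lambda$ also contains the term $\E(Y+e^{-Y})$.

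We therefore ask whether the five distances of \cite{LMT} can be made to decrease together from $n=1$ on, and whether the error with the best constants decreases. In contrast with sums, no theorem of this kind holds for all parent distributions (Remark \ref{counter}).

Let $\lambda=\Lambda'$. For a law $\mu$ with distribution function $F$ and positive density $f$, put $\ell=f/\lambda$. We use the following quantities, normalized as in \cite{LMT}.
\begin{itemize}
\item The Kolmogorov distance is $d_{\rm K}(\mu,\Lambda)=\sup_y|F(y)-\Lambda(y)|$.
\item For $1\le p<\infty$, the Wasserstein distance $W_p(\mu,\Lambda)$ is the $L^p(0,1)$ norm of $F^{-1}-\Lambda^{-1}$.
\item The total variation distance is $\|\mu-\Lambda\|_{\rm TV}=\int|f-\lambda|\,dy$.
\item The Kullback-Leibler divergence is $D_{\rm KL}(\mu|\Lambda)=\int f\log\ell\,dy$.
\item The Fisher information is $I(\mu|\Lambda)=\frac14\int[(\log\ell)']^2f\,dy$.
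\end{itemize}
The third and fourth are examples of Csisz\'ar divergences
$$D_\psi(\mu|\Lambda)=\int\psi(\ell)\,d\Lambda\in[0,\infty],\qquad \psi\text{ convex on }(0,\infty),\quad\psi(1)=0.$$

The Gumbel log-density has its maximum at $0$, with second derivative $-1$. We impose the same two conditions on the normalized maximum. This gives
\begin{equation}\label{const}
(n-1)\phi(b_n)=b_n\Phi(b_n),\qquad a_n=\Big(1+\frac{n}{n-1}\,b_n^2\Big)^{1/2},
\end{equation}
with $b_1=0$ and $a_1=1$. The first equation differs from Hall's equation $n\phi(b)=b$ only by factors tending to one. To express the rates, set
$$\theta(y)=\tfrac12(y^2+y+2),\qquad h(y)=\theta'(y)+(e^{-y}-1)\theta(y).$$

\begin{thm}\label{main}
Let $a_n,b_n$ be given by \eqref{const}, and let $\mu_n$ and $F_n$ be the law and the distribution function of $Y_n=a_n(X_{(n)}-b_n)$.
\begin{enumerate}[{\rm(i)}]
\item If $1\le k<n$, then $\Lambda<F_n<F_k$ on $\R$, and there is a Markov kernel $K$ with
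$$\Lambda K=\Lambda,\qquad \mu_kK=\mu_n.$$
Every Csisz\'ar divergence $D_\psi(\mu_n|\Lambda)$ is nonincreasing in $n$.
\item Each of
$$d_{\rm K}(\mu_n,\Lambda),\quad W_p(\mu_n,\Lambda),\quad \|\mu_n-\Lambda\|_{\rm TV},\quad D_{\rm KL}(\mu_n|\Lambda),\quad I(\mu_n|\Lambda)$$
is finite and strictly decreasing in $n\ge1$.
\item As $n\to\infty$, with $\gamma$ denoting Euler's constant,
$$\aligned
d_{\rm K}(\mu_n,\Lambda)&=\tfrac12\|\mu_n-\Lambda\|_{\rm TV}\sim\frac{\sup_y\theta(y)\lambda(y)}{2\log n};\\
W_1(\mu_n,\Lambda)&\sim\frac{\gamma^2+\gamma+2+\pi^2/6}{4\log n};\\
D_{\rm KL}(\mu_n|\Lambda)&\sim\frac{\int h^2\,d\Lambda}{8(\log n)^2};\qquad
I(\mu_n|\Lambda)\sim\frac{\int (h')^2\,d\Lambda}{16(\log n)^2}.
\endaligned$$
\end{enumerate}
\end{thm}

Thus monotonicity is compatible with Hall's optimal order. Theorem \ref{best} treats arbitrary constants. However $X_{(k)}$ is normalized, some normalization of $X_{(n)}$, $n>k$, is obtained from it by a $\Lambda$-preserving kernel. That theorem gives monotonicity with the best constants for all the quantities above except the Fisher information.

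Section 2 contains inequalities for the Mills ratio and applies them to the quantiles and the score of $Y_n$. Theorem \ref{main} is proved in Section 3, and Section 4 deals with arbitrary constants. The following notation is used throughout.
\begin{itemize}
\item $n\ge1$ may be real, $X_{(n)}$ having distribution function $\Phi^n$. We put $s=\log n$, and a dot denotes $d/ds$.
\item $G$ has law $\Lambda$, and $U=\Phi^{-1}\circ\Lambda$. Then $X_{(n)}$ has the law of $U(G+s)$.
\item For $\tau>0$,
$$E_\tau(\mu)=\int(\ell-\tau)_+\,d\Lambda=\sup_B\{\mu(B)-\tau\Lambda(B)\},$$
the supremum over Borel sets being attained at $B=\{\ell>\tau\}$.
\end{itemize}

\section{Preliminaries}

Define the following functions of $x\in\R$:
$$r=\frac{\phi}{\Phi},\quad w=x+r,\quad v=w',\quad \bar v=1-v,\quad Q=1+xw,\quad m=\frac{-\log\Phi}{r}.$$
Differentiation gives
\begin{equation}\label{basic}
r'=-rw,\quad \bar v=rw,\quad v'=r(w^2-v),\quad Q=v+w^2,\quad m'=wm-1.
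\end{equation}
Since $-\log\Phi(U(t))=e^{-t}$, we also have $U'=m(U)$. The bounds on $v$ and $v'$ in the first lemma are classical \cite{Sampford}.

\begin{lem}\label{mills}
On $\R$ we have $w>0$, $0<v<1$, $v'>0$ and
$$(1/w)''=(2v^2-wv')/w^3>0.$$
\end{lem}

\begin{proof}
For $i=0,1$ let $w_i(x)$ be the mean of the density on $(0,\infty)$ proportional to $t^ie^{xt-t^2/2}$. The normalizing integrals are $1/r$ and $w/r$, so $w_0=w$ and $w_1=x+1/w$. Each $w_i$ is positive, and so is the variance $w_i'$. Also $w_0'=1-rw<1$ and $w_1'=1-v/w^2<1$.

By \eqref{basic}, $w_i'=i+1+xw_i-w_i^2$. Differentiating twice,
$$w_i'''=2w_i'(1-w_i')+(x-2w_i)w_i''.$$
Hence $w_i'''>0$ at every zero of $w_i''$. If $w_i''(x_0)\le0$, it follows that $w_i''<0$ on $(-\infty,x_0)$. Then $w_i'\ge w_i'(x_0)>0$ on that half-line, which contradicts $w_i>0$. So $w_0''>0$ and $w_1''>0$.
\end{proof}

\begin{lem}\label{mlem}
On $\R$ we have $-1<m'<0$ and $m''=Qm-w>0$. On $[0,\infty)$ we have
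\begin{equation}\label{sharp}
m'+\frac{wQ'}{2Q^2}>0.
\end{equation}
\end{lem}

\begin{proof}
If $B$ is smooth and $rB\to0$ at $+\infty$, then \eqref{basic} gives
\begin{equation}\label{compare}
r(x)\big(m(x)-B(x)\big)=\int_x^\infty r\,(1+B'-wB)\,dt.
\end{equation}
For $B=1/w$ the bracket equals $-v/w^2$, so $0<wm<1$, that is, $-1<m'<0$. For $B=w/Q$ it equals $(2v^2-wv')/Q^2>0$, so $m''=Qm-w>0$.

Inequality \eqref{sharp} says that $m>B$ for $B=1/w-Q'/(2Q^2)$. For this $B$,
$$2w^2Q^3(1+B'-wB)=2(wQ')^2+w^2Q\,(wQ')-Q\,(w^2Q'')-2vQ^3.$$
Put $z=w^2$. From $xw=z-\bar v$ and $wv'=\bar v(z-v)$ we get
$$Q=z+v,\qquad wQ'=(1+v)z-v\bar v,\qquad w^2Q''=2vz+\bar v(z-\bar v)(z-v).$$
After substitution the right-hand side becomes
$$(3-v^2)z^2-(4v+2v^2+2v^3)z+v^2-2v^3-v^4=v^2\,\Pi_v(q),$$
where $q=z/v-1$, which is positive because $v'>0$, and
$$\Pi_v(q)=(3-v^2)q^2+2(1+v)(1-2v)q-4v(1+v).$$
By \eqref{compare} it suffices to show that $\Pi_v(q)>0$ for $x\ge0$.

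We first prove that $R:=q(2-v)/v>10/3$ on $[0,\infty)$. At the origin,
$$R(0)=\frac{(4-\pi)(\pi+2)}{(\pi-2)^2}=3.38\ldots>\frac{10}3.$$
Since $wv'=v\bar vq$ and $wq'=(1+q)(2v-\bar vq)$, at any point where $R=10/3$ we have
$$\frac{wR'}{R}=\frac{(1+q)(2v-\bar vq)}{q}-\frac{2\bar vq}{2-v}=\frac{12-68v+109v^2-14v^3}{15(2-v)^2}.$$
For $v\le1/2$ the numerator is at least $12-68v+102v^2$, which has negative discriminant. For $1/2\le v<1$ it is at least $12-68v+95v^2\ge7/4$. So $R'>0$ at such a point, and $R$ cannot reach $10/3$ from above.

The quadratic $\Pi_v$ has exactly one positive root, and
$$\Pi_v\Big(\frac{10v}{3(2-v)}\Big)=\frac{8v\,(-3+15v-9v^2-2v^3)}{9(2-v)^2}.$$
The cubic in the numerator is concave on $[1/3,1]$ and positive at both ends. For $x\ge0$ we have $v\ge v(0)=1-2/\pi>1/3$ and $q>10v/(3(2-v))$. Hence $\Pi_v(q)>0$.
\end{proof}

The logarithmic derivative of the density of $X_{(n)}$ and its slope are
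\begin{equation}\label{score}
\rho(x)=(n-1)r(x)-x,\qquad \rho'=-P,\qquad P:=1+(n-1)\bar v.
\end{equation}
Until the end of Section 3 we write $a=a_n$ and $b=b_n$. Equations \eqref{const} read $n=w(b)/r(b)$ and $a^2=P(b)=Q(b)$. As $(\log(w/r))'=Q/w>0$ and $w(0)=r(0)$, they define $b\ge0$ and $a$ as smooth functions of $s\ge0$, with
\begin{equation}\label{ab}
w(b)<a,\qquad \dot b=\frac wQ(b),\qquad \kappa:=\frac{\dot a}{a}=\frac{wQ'}{2Q^2}(b).
\end{equation}
The variable $Y_n$ has the law of $T_s(G)$, where $T_s(t)=a(U(t+s)-b)$. Its quantiles move according to
\begin{equation}\label{flow}
\dot T_s=V(T_s),\qquad V(y)=a\,m(b+y/a)-a\dot b+\kappa y.
\end{equation}

\begin{lem}\label{velocity}
For every $n\ge1$ we have $V>0$ on $\R$, $V'>0$ on $[0,\infty)$, and $V'<V$ on $(-\infty,0]$.
\end{lem}

\begin{proof}
By Lemma \ref{mlem} and \eqref{ab}, $V$ is convex, $V(0)>0$ and $V'(0)=m'(b)+\kappa>0$. This settles $y\ge0$.

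For $y\le0$ put $x=b+y/a$, $L(x)=\dot b-\kappa(x-b)$ and $J=1-\kappa-wL$. Then
\begin{equation}\label{VJ}
V(y)=a(m-L)(x),\qquad V'(y)=\frac{w(x)}{a}V(y)-J(x).
\end{equation}
At the point $b$,
$$J=\frac vQ-\kappa=\frac{2v^2-wv'}{2Q^2}>0,\qquad \Big(\frac Jw\Big)'=\frac{\kappa Q-v}{w^2}<0.$$
In particular $\kappa<1$, so $J/w=(1-\kappa)/w-L$ is convex by Lemma \ref{mills}. Therefore $J>0$ on $(-\infty,b]$. Since $(r(m-L))'=-rJ$ and $m(b)>L(b)$, we obtain $V>0$ on $(-\infty,0]$. Finally $w(x)\le w(b)<a$, so \eqref{VJ} gives $V'<V$.
\end{proof}

Let $f_n$ be the density of $Y_n$, let $\ell_n=f_n/\lambda$, and put
$$\eta(y)=(\log\ell_n)'(y)=a^{-1}\rho(b+y/a)+1-e^{-y}.$$

\begin{lem}\label{etalem}
For every $n\ge1$ we have $\eta(0)=0$, $\eta'>0$ on $(-\infty,0)$ and $\eta'<0$ on $(0,\infty)$. Consequently $\eta(y)<0$ for $y\ne0$, and $\ell_n$ decreases strictly from $+\infty$ to $0$.
\end{lem}

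\begin{proof}
We have $\eta(0)=0$ because $\rho(b)=0$. With $t=y/a$,
$$a^2e^{y}\eta'(y)=a^2-e^{at}P(b+t).$$
Note that $(n-1)\bar v(b)=a^2-1$ and $(\log\bar v)'=v/w-w>-w$. If $t<0$, then $w<a$ on $[b+t,b]$, so
$$e^{at}P(b+t)\le e^{at}+a^2-1<a^2.$$
If $t>0$, we use $w(b+\xi)\le a+\xi$ for $\xi\ge0$ and get
$$\aligned e^{at}P(b+t)&\ge e^{at}+(a^2-1)e^{-t^2/2}\\
&\ge1+at+\tfrac12a^2t^2+(a^2-1)(1-\tfrac12t^2)>a^2.\endaligned$$
The limits of $\ell_n$ follow because $-\log f_n(y)$ is of order $y^2$ as $y\to\pm\infty$.
\end{proof}

We shall also use two standard facts about $E_\tau$. First, Taylor's formula for convex functions and Tonelli's theorem give
\begin{equation}\label{repr}
D_\psi(\mu|\Lambda)=\int_{(0,\infty)}\big(E_\tau(\mu)-(1-\tau)_+\big)\,\psi''(d\tau),
\end{equation}
with a nonnegative integrand. The second fact is Blackwell's theorem on dichotomies \cite{Blackwell}.

\begin{lem}[Blackwell]\label{black}
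Let $\mu,\nu$ be laws on $\R$ with densities. If $E_\tau(\nu)\le E_\tau(\mu)$ for all $\tau>0$, there is a Markov kernel $K$ with $\Lambda K=\Lambda$ and $\mu K=\nu$.
\end{lem}

\section{Proof of Theorem \ref{main}}

Fix $1\le k<n$. All five quantities are finite, because $f_n$ has Gaussian tails while $\log\ell_n$ and $\eta$ grow at most exponentially.

\subsection{Kolmogorov distance}
By \eqref{flow} and Lemma \ref{velocity}, $T_s(t)$ is strictly increasing in $s$. Since $F_n=\Lambda\circ T_s^{-1}$, this gives $F_n<F_k$. By Lemma \ref{etalem}, $f_n-\lambda$ changes sign once, from positive to negative. Hence $F_n-\Lambda$ is positive and attains its maximum at the crossing point. Therefore $d_{\rm K}(\mu_n,\Lambda)<d_{\rm K}(\mu_k,\Lambda)$.

\subsection{Wasserstein distances}
The inequalities $\Lambda<F_n<F_k$ mean that $F_k^{-1}<F_n^{-1}<\Lambda^{-1}$. Hence $W_p(\mu_n,\Lambda)<W_p(\mu_k,\Lambda)$.

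\subsection{Total variation, Kullback-Leibler and other divergences}
Let $\tau>0$. By Lemma \ref{etalem}, $\{\ell_n>\tau\}=(-\infty,y)$ for some real $y$. Thus
$$E_\tau(\mu_n)=F_n(y)-\tau\Lambda(y)<F_k(y)-\tau\Lambda(y)\le E_\tau(\mu_k).$$
Lemma \ref{black} provides the kernel. By \eqref{repr}, every $D_\psi$ is nonincreasing, and it is strictly decreasing when it is finite and $\psi$ is not affine. This covers $\psi(t)=|t-1|$ and $\psi(t)=t\log t$. The case $\tau=1$ also shows that
$$\|\mu_n-\Lambda\|_{\rm TV}=2E_1(\mu_n)=2d_{\rm K}(\mu_n,\Lambda).$$

\subsection{Fisher information}
Let $\sigma=(\log f_n)'=\eta+e^{-y}-1$. From $f_n(T_s)T_s'=\lambda$ we have
$$\sigma(T_s)T_s'=(\log\lambda)'-(\log T_s')'.$$
Differentiate in $s$ and use $\frac d{ds}\log T_s'=V'(T_s)$. This gives
$$\frac d{ds}\big[\sigma(T_s)\big]=-(V''+\sigma V')(T_s),\qquad
\frac d{ds}\big[\eta(T_s)\big]=(e^{-y}V-V''-\sigma V')(T_s).$$
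Now $4I(\mu_n|\Lambda)=\E\,\eta(T_s(G))^2$ and $(V''+\sigma V')f_n=(V'f_n)'$. An integration by parts yields
\begin{equation}\label{Idot}
2\,\frac d{ds}I(\mu_n|\Lambda)=\int_\R\big(\eta'V'+e^{-y}\eta V\big)f_n\,dy.
\end{equation}
To justify these steps, let $s$ range over a compact interval $[s_0,s_1]$. The functions $\eta,\eta',\sigma,V,V',V''$ are then uniformly $O(e^{|y|})$. Moreover
$$|T_s(G)|\le C\big(1+|U(G+s_0)|+|U(G+s_1)|\big),$$
and the right-hand side has all exponential moments.

On $(0,\infty)$ both terms of the integrand in \eqref{Idot} are negative, by Lemmas \ref{velocity} and \ref{etalem}. On $(-\infty,0)$ we use $\eta'>0$ and $V'<V$, and integrate by parts again. There is no boundary term because $\eta(0)=0$. Thus
$$\aligned
\int_{-\infty}^0(\eta'V'+e^{-y}\eta V)f_n\,dy
&\le\int_{-\infty}^0(\eta'V+e^{-y}\eta V)f_n\,dy\\
&=\int_{-\infty}^0\eta\,(e^{-y}V-V'-\sigma V)f_n\,dy\\
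&=\int_{-\infty}^0\big(\eta\,(V-V')-\eta^2V\big)f_n\,dy<0.
\endaligned$$
So $I(\mu_n|\Lambda)$ is strictly decreasing. Parts (i) and (ii) are proved.

\subsection{Exact rates}
Let $n\to\infty$. Then $b\to\infty$, and $n=w(b)/r(b)$ gives $a^2\sim b^2\sim2\log n$. Also
$$a(a-w(b))=\frac{a\,v(b)}{a+w(b)}\to\frac12,\qquad a(a-b)=a(a-w(b))+a\,r(b)\to\frac12.$$
Write $r(b+y/a)/r(b)=e^{-y+\delta(y)}$, where $\delta(y)=\int_0^{y/a}(a-w(b+\xi))\,d\xi$. Then
$$\eta(y)=\frac ba\,e^{-y}\big(e^{\delta(y)}-1\big)+\Big(1-\frac ba\Big)(1-e^{-y})-\frac y{a^2}.$$
Since $0<w'<1$ and $w'(x)\to1$ as $x\to\infty$, we have $a^2|\delta(y)|\le|y|+y^2/2$ and $a^2\delta(y)\to(y-y^2)/2$. Furthermore $\delta(y)\le0$ for $y\le0$, and $e^{-y+\delta(y)}\le1$ for $y\ge0$. It follows that
\begin{equation}\label{etalim}\aligned
a^2|\eta(y)|&\le C(1+y^2)(1+e^{-y}),\\
a^2\eta(y)&\to\tfrac12e^{-y}(y-y^2-1)+\tfrac12-y=h'(y).\endaligned
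\end{equation}
Put $N(y)=\int_0^y\eta=\log(\ell_n(y)/\ell_n(0))$. Then $a^2N\to h-h(0)$ pointwise, and
$$a^2|N(y)|\le C(1+|y|)^3(1+e^{-y}).$$

The density $f_n$ is log-concave with mode $0$. By \eqref{etalim}, $\sigma(-2)>3$ and $\sigma(1)<-1/2$ for large $n$. Hence
$$\lambda\max(1,e^N)\le C\min(e^{3y},e^{-y/2}).$$
This bound justifies every use of dominated convergence below.

Note that $\lambda h=(\lambda\theta)'$, so $\int h\,d\Lambda=0$. From $1/\ell_n(0)=\int e^Nd\Lambda$ and $|e^N-1|\le|N|\max(1,e^N)$ we obtain $a^2\log\ell_n(0)\to h(0)$. Thus $a^2\log\ell_n\to h$ pointwise, with a bound of the same form as for $a^2N$, and
$$\int_\R(1+|y|)\,\big|a^2(f_n-\lambda)-(\lambda\theta)'\big|\,dy\to0.$$
Consequently $a^2(F_n-\Lambda)\to\lambda\theta$ uniformly. Since $F_n>\Lambda$, also
$$a^2W_1(\mu_n,\Lambda)=-a^2\int y(f_n-\lambda)\,dy\to\int\theta\,d\Lambda=\frac12\Big(\gamma^2+\frac{\pi^2}6+\gamma+2\Big).$$
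Finally $0\le\ell\log\ell-\ell+1\le\frac12(\log\ell)^2\max(1,\ell)$, and the middle expression is asymptotic to $\frac12(\log\ell)^2$ as $\ell\to1$. Together with \eqref{etalim} this gives
$$a^4D_{\rm KL}(\mu_n|\Lambda)\to\frac12\int h^2\,d\Lambda,\qquad a^4I(\mu_n|\Lambda)\to\frac14\int(h')^2\,d\Lambda.$$
As $a^2\sim2\log n$, part (iii) follows. \qed

\section{Arbitrary and best norming constants}

From now on $a>0$ and $b\in\R$ are free, and $\mu_{n,a,b}$ is the law of $a(X_{(n)}-b)$.

\begin{thm}\label{best}
Let $1\le k<n$, $a>0$ and $b\in\R$.
\begin{enumerate}[{\rm(i)}]
\item There are $a'>0$, $b'\in\R$ and a Markov kernel $K$ with $\Lambda K=\Lambda$ and $\mu_{k,a,b}K=\mu_{n,a',b'}$. For all Csisz\'ar divergences simultaneously,
$$D_\psi(\mu_{n,a',b'}|\Lambda)\le D_\psi(\mu_{k,a,b}|\Lambda).$$
\item There are $a''>0$ and $b''\in\R$ such that each quantile of $\mu_{n,a'',b''}$ lies between the corresponding quantiles of $\mu_{k,a,b}$ and $\Lambda$.
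\end{enumerate}
Consequently $\inf_{a>0,\,b\in\R}d(\mu_{n,a,b},\Lambda)$ is nonincreasing in $n\ge1$ when $d$ is $d_{\rm K}$, any $W_p$, or any Csisz\'ar divergence.
\end{thm}

For general constants the likelihood ratio need not be monotone. The next lemma implies that it has at most two turning points.

\begin{lem}\label{unimodal}
Let $n\ge1$, $a>0$, and let $\rho$ be as in \eqref{score}. The function $\zeta(x)=(\rho(x)+a)e^{ax}$ has exactly one critical point $x_0$, and $\zeta''(x_0)<0$. It increases from $0$ on $(-\infty,x_0]$ and decreases to $-\infty$ on $[x_0,\infty)$.
\end{lem}

\begin{proof}
The function $\zeta$ tends to $0$ through positive values at $-\infty$, and to $-\infty$ at $+\infty$. So it suffices to prove that $\zeta''<0$ at every critical point. At such a point $a^2+a\rho-P=0$ and $\zeta''=e^{ax}(\rho''-aP)$. Thus $a$ is the larger root of $t^2+\rho t-P$. It is enough to show that this quadratic is negative at $t=\rho''/P$, that is,
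$$P^3-\rho P\rho''-(\rho'')^2>0.$$
With $j=n-1$ we have $\rho=jr-x$, $P=1+j\bar v$ and $\rho''=jv'$. Using $r-x\bar v+v'=2r\bar v$, the left-hand side equals
$$1+j\,(3\bar v+xv')+j^2\,(3\bar v^2-2\bar v\,rv')+j^3\,\bar v\,(\bar v^2-rv').$$
By \eqref{basic} and Lemma \ref{mills}, $0<rv'<\bar v^2<\bar v$ and $xv'>-rv'$. So all the coefficients are positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{best}]
(i) We let the constants move so that the velocity of the quantiles changes sign exactly at the turning points of the likelihood ratio. Matching sign changes by subtracting a chord is a classical device; see \cite{Karlin}.

Write the normalization as $y=ax-c$, and regard the likelihood ratio $\ell$ as a function of $x$. Then $\ell(-\infty)=+\infty$, $\ell(+\infty)=0$, and
$$\frac d{dx}\log\ell=e^{-ax}\big(\zeta(x)-ae^c\big).$$
Let $x_1\le x_0\le x_2$ be the solutions of $\zeta(x)=\min\{ae^c,\zeta(x_0)\}$. By Lemma \ref{unimodal} they depend continuously on $(s,a,c)$. The function $\ell$ is strictly decreasing on $(-\infty,x_1]$ and on $[x_2,\infty)$, and strictly increasing on $[x_1,x_2]$.

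Let $L$ be the affine function that agrees with $m$ at $x_1$ and $x_2$, or the tangent to $m$ if these points coincide. Its coefficients are continuous in $(s,a,c)$. By Peano's theorem the system
\begin{equation}\label{ode}
\dot a=-aL',\qquad \dot c=aL(0),
\end{equation}
started from $(a,ab)$ at $s_0=\log k$, has a solution on a maximal interval $[s_0,s_1)$. Along it, put $T_s(t)=a(s)U(t+s)-c(s)$, and let $\nu_s$ be the law of $T_s(G)$. Then
$$\dot T_s(t)=a\,(m-L)(x),\qquad x=U(t+s).$$
Since $m$ is convex, this is nonpositive for $x\in[x_1,x_2]$ and nonnegative for $x\notin(x_1,x_2)$.

Fix $\tau>0$ and $s\in(s_0,s_1)$. The set $\{\ell>\tau\}$ at time $s$ has one of two forms:
\begin{itemize}
\item $(-\infty,z_0)$, with $z_0\notin(x_1,x_2)$;
\item $(-\infty,z_0)\cup(z_1,z_2)$, with $z_0\le x_1\le z_1<x_2<z_2$.
\end{itemize}
Let $B$ be its preimage under $t\mapsto U(t+s)$. Then $\dot T_s\ge0$ at the right endpoints of the components of $B$, and $\dot T_s\le0$ at the finite left endpoint, if there is one. So $\xi\mapsto\Lambda(T_\xi B)$ has a nonnegative derivative at $\xi=s$. On the other hand,
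$$E_\tau(\nu_\xi)\ge\nu_\xi(T_\xi B)-\tau\Lambda(T_\xi B)=\Lambda(B)-\tau\Lambda(T_\xi B),$$
with equality at $\xi=s$. Therefore
$$\limsup_{\varepsilon\downarrow0}\frac{E_\tau(\nu_s)-E_\tau(\nu_{s-\varepsilon})}{\varepsilon}\le0.$$
The function $s\mapsto E_\tau(\nu_s)$ is continuous by Scheff\'e's lemma. Hence it is nonincreasing on $[s_0,s_1)$.

Suppose that $s_1<\infty$. By Lemma \ref{mlem}, $0<\dot a/a<1$, so $a(s)$ stays in a compact subset of $(0,\infty)$. If $|c(s)|\to\infty$ along a sequence, the mass of $\nu_s$ escapes to infinity and $E_1(\nu_s)\to1$ along that sequence. This contradicts $E_1(\nu_s)\le E_1(\nu_{s_0})<1$. So the solution of \eqref{ode} stays in a compact set and can be extended, contrary to maximality. Thus $s_1=\infty$. Take $a'=a(\log n)$ and $b'=c(\log n)/a'$, and apply Lemma \ref{black} and \eqref{repr}.

(ii) Put $S(t)=a(U(t+\log k)-b)$ and $T(t)=a''(U(t+\log n)-b'')$. We must choose $a''$ and $b''$ so that $T(t)$ always lies between $S(t)$ and $t$.

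By Lemma \ref{mlem}, $(\log U')'=m'(U)$ is negative and increasing. Hence $S$ and $T$ are strictly concave and $T'/S'$ is increasing, so $T\circ S^{-1}$ is convex. In other words, $X_{(k)}$, $X_{(n)}$ and $G$ increase in van Zwet's convex transform order \cite{vZ}.

Since $U'$ tends to $+\infty$ at $-\infty$ and to $0$ at $+\infty$, the strictly convex function $t-S(t)$ tends to $+\infty$ at both ends. If its minimum is negative, it has two zeros $t_1<t_2$, and we choose $a'',b''$ so that $T(t_i)=t_i$. The convexity of $T\circ S^{-1}$ and the concavity of $T$ give $t\le T\le S$ on $[t_1,t_2]$, and $S\le T\le t$ elsewhere.

If the minimum is nonnegative, let it be attained at $t_0$, and choose $a'',b''$ so that $T(t_0)=S(t_0)$ and $T'(t_0)=S'(t_0)=1$. The same two properties give
$$S(t)\le T(t)\le S(t_0)+t-t_0\le t.$$
This proves (ii).

For the last assertion, (i) covers the divergences. For the law of $T(G)$ we have $d_{\rm K}=\sup_t|\Lambda(T(t))-\Lambda(t)|$ and $W_p^p=\E|T(G)-G|^p$, and likewise for $S$. So (ii) covers the remaining distances.
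\end{proof}

\begin{rmk}\label{counter}
The last assertion of Theorem \ref{best} fails for some smooth parents in the Gumbel domain of attraction. Take a nonzero smooth function $\chi$ with compact support and $|\chi'|\le1/2$, and let $F(x)=\Lambda(x+\chi(x-\log M))$ with $M$ an integer. The Kolmogorov distance from $F$ to $\Lambda$ is $O(1/M)$. However, $F^M(x+\log M)=\Lambda(x+\chi(x))$ is at a fixed positive distance from the Gumbel location-scale family. For large $M$, the maximum of $M$ observations is therefore farther from that family than a single observation is.
\end{rmk}

\begin{rmk}
The Fisher information is not a Csisz\'ar divergence, and Theorem \ref{best} does not apply to it. We have proved its monotonicity for the constants \eqref{const}. We do not know whether $\inf_{a,b}I(\mu_{n,a,b}|\Lambda)$ is nonincreasing for all $n\ge1$.
\end{rmk}

\end{document}
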